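# Learning Linear Classifiers from Complementary Labels via Standard Order-Preserving Losses Can Need One-Hidden-Layer Width Exponential in $\sqrt K$

Claude

*Autonomous unpublished manuscript*

## Abstract

Complementary-label learning (CLL) trains a classifier from labels that name one wrong class per instance. Liu et al. (2023) showed that an order-preserving loss applied to negated scores gives a non-negative, classifier-consistent risk. Their bound on the classification error assumes that the model class attains the unrestricted minimum of this risk. We determine how wide a one-hidden-layer network must be for the method to work on noise-free problems with $K$ linearly separable classes, margin $\gamma$ and uniform complementary labels. We treat the four order-preserving losses they list: cross-entropy, focal (with exponent at least one), one-versus-all logistic and pairwise logistic. For large $K$ and $2^{-\sqrt K}\le\gamma\le K^{-2}$, the worst-case ReLU width at which risk minimizers reach any fixed error level in $(0,1)$ is $(\log 1/\gamma)^{\Theta(\sqrt K)}$. The lower bound allows arbitrary continuous activations and unbounded weights, and holds even when the label is the index of the largest input. In contrast, two hidden layers of width $K^2$ suffice. A linear model also suffices once cross-entropy is weighted by the softmax plus a floor that is polynomially small in $\gamma/K$.

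## 1 Introduction

Identifying the correct class of an instance can be much harder for an annotator than ruling out an incorrect one. Complementary-label learning (CLL) (Ishida et al., 2017) is the weakly supervised problem in which only the second kind of information is available. The classification risk can be estimated from such labels without bias (Ishida et al., 2019), but the estimator can be unbounded below and tends to overfit. This has motivated a series of lower-bounded alternatives (Chou et al., 2020; Gao and Zhang, 2021; Yoshida et al., 2021).

Liu et al. (2023) proposed a particularly simple one: fit the negated scores to the complementary labels with an order-preserving loss. They proved classifier-consistency, and for cross-entropy they bounded the classification error under an *identifiable condition*. This condition says that the model class attains the minimum of the surrogate risk over all functions. They also introduced a weighted risk, which performed better in their experiments with linear models and one-hidden-layer networks. Their bounds do not account for this improvement.

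It is natural to ask whether the identifiable condition can be relaxed. For example, one might hope that a moderately wide network suffices whenever the classes are linearly separable. We show that it does not, and we find the necessary width up to a constant in the exponent. Our results concern noise-free, linearly separable problems with uniform complementary labels and a large number $K$ of classes.

- **Lower bound.** Let the margin satisfy $2^{-\sqrt K}\le\gamma\le K^{-2}$. There is a problem on which risk minimizers over one-hidden-layer networks of width up to $(\log 1/\gamma)^{c\sqrt K}$ misclassify 99% of the data. One problem serves for all four order-preserving losses listed by Liu et al. (2023), with focal exponent at least one.
- **Upper bound.** For the same losses and margins, ReLU width $(\log 1/\gamma)^{C\sqrt K}$ always brings the error below 1%. At margin $K^{-2}$, the critical width is thus $(\log K)^{\Theta(\sqrt K)}$.
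- **Depth and weighting.** A second hidden layer reduces the width to $K^2$. Weighted cross-entropy with a small enough floor needs no hidden layer. The weighting strategy can therefore give a superpolynomial saving in model size.

Section 2 fixes the setting and reviews earlier work. Sections 3 and 4 give the lower and upper bounds. Section 5 treats depth and weighting, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

This section describes the learning problem, reviews related results and collects the properties of the losses that we need.

### 2.1 Problem Formulations

**Separable classification.** The classes are $0,\dots,K-1$. A problem consists of a random $x\in\mathbb R^d$ and a label $y=y(x)$. It is *$\gamma$-separable* if some affine map $z:\mathbb R^d\to\mathbb R^K$ satisfies, almost surely,
$$z(x)\in[-1,1]^K,\qquad z_y(x)\ge z_j(x)+\gamma\quad\text{for all }j\ne y .$$
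The error of a scoring function $g$ is $\mathrm{err}(g)=\Pr[g_y(x)\le\max_{j\ne y}g_j(x)]$. Our results hold for every other treatment of ties as well.

**Complementary-label learning.** The complementary label $\bar y$ is uniform on the classes other than $y$. The risk of Liu et al. (2023) is
$$\bar R(g;\ell)=\mathbb E\,\ell(-g(x),\bar y).$$
Table 1 lists their four order-preserving losses. Here $s$ is the softmax and $\mathrm{sp}(t)=\log(1+e^t)$.

Table 1: The losses considered, with normalizing factors $\lambda$.

| Loss | $\ell(u,j)$ | $\lambda$ |
|---|---|---|
| Cross-entropy (CE) | $-\log s_j(u)$ | $1$ |
| Focal, fixed $\kappa\ge1$ | $-(1-s_j(u))^\kappa\log s_j(u)$ | $1$ |
| One-versus-all (OvA) logistic | $\mathrm{sp}(-u_j)+\sum_{i\ne j}\mathrm{sp}(u_i)$ | $1$ |
| Pairwise logistic | $\sum_{i\ne j}\mathrm{sp}(u_i-u_j)$ | $1/K$ |

To put the losses on one scale, define
$$L_y(u)=\lambda\Big(\sum_{j\ne y}\ell(-u,j)-\inf_{u'}\sum_{j\ne y}\ell(-u',j)\Big),\qquad \mathcal L(g)=\mathbb E\,L_y(g(x)).$$
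Then $\mathcal L$ is $\lambda(K-1)$ times the regret of $\bar R$. The two have the same minimizers in every model class.

**Shallow networks.** Let $\mathcal N_m$ be the set of functions
$$g(x)=\sum_{i=1}^m\sigma_i(\langle w_i,x\rangle)$$
with arbitrary $w_i\in\mathbb R^d$ and arbitrary continuous $\sigma_i:\mathbb R\to\mathbb R^K$. The summands are called ridge functions. The set $\mathcal N_m$ contains all one-hidden-layer networks of width $m$ with continuous activations, including their biases.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $u_{-y}$ is $u$ with coordinate $y$ deleted. The letters $c,C$ denote positive constants that may change between occurrences. Throughout, $K\ge K_0$ for a sufficiently large constant $K_0$. These constants depend only on $\kappa$.

### 2.2 Existing Guarantees and Lower Bounds

Long and Servedio (2013) showed that a consistent multi-class loss can fail on linearly separable data when it is minimized over linear scores. Zhang and Agarwal (2020) showed that suitable piecewise linear scores repair this failure for one-versus-all losses. Daniely et al. (2014) proved lower bounds for convex surrogates over any fixed feature map, using data that are not separable. We borrow their idea of combining an imbalanced main distribution with a light component that constrains the scores. In our setting the features are learned and the data are separable.

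Depth separations such as those of Eldan and Shamir (2016), Daniely (2017) and Safran (2026) concern the approximation of a prescribed real function. The closest is that of Safran et al. (2024). They prove polynomial width lower bounds for approximating the maximum to inverse-polynomial accuracy, assuming exponentially bounded weights. Such results do not determine the predictions of a risk minimizer, because a poor approximation of the optimal scores may still classify correctly. We know of no published superpolynomial width lower bound for minimizers of a consistent loss on linearly separable data.

### 2.3 Properties of the Losses

Let $u^\circ=\log(K-2)\,\mathbf 1$. The CE and pairwise losses are invariant under adding multiples of $\mathbf 1$, and for them we put $\|h\|_*=\min_t\|h-t\mathbf 1\|$. For the OvA loss we put $\|h\|_*=\|h\|$. The next two lemmas are proved in Appendix A.

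**Lemma 2.1.** For the CE, OvA and pairwise losses, $L_y$ is convex. With $h=u-u^\circ$, the following hold.

1. $\nabla^2L_y\preceq KI$ everywhere. If $\|h\|_\infty\le2$, then $v^\top\nabla^2L_y(u)v\ge c\|v\|_*^2$ for all $v$.
2. $L_y(u)\ge c\min\{\|h_{-y}\|_*^2,\|h_{-y}\|_*\}$.
3. If $\|h_{-y}\|\le1$, then $L_y(u)\le C(\|h_{-y}\|^2+e^{-h_y})$.
4. If $u_y\le\max_{j\ne y}u_j$, then $L_y(u)\ge c$.

The focal loss satisfies
$$|L_y^{\rm foc}-L_y^{\rm CE}|\le C\,\frac{\log K}{K}\,L_y^{\rm CE}.\tag{2.1}$$

Part 4 and (2.1) give, for all four losses and every $g$,
$$\mathrm{err}(g)\le C\mathcal L(g).\tag{2.2}$$

We will compare networks with a constant predictor. For $0<\varepsilon\le1/4$, let $\pi_0=\varepsilon$ and $\pi_j=(1-\varepsilon)/(K-1)$ for $j\ne0$. Define
$$u_j^*=\log\frac{K-2+\pi_j}{1-\pi_j}\quad\text{(OvA)},\qquad u_j^*=\log\frac{K-2}{1-\pi_j}\quad\text{(other losses)}.$$

**Lemma 2.2.** For the CE, OvA and pairwise losses, $\|u^*-u^\circ\|\le1$, $L_y(u^*)\le C$, and $u_0^*-u_j^*\ge\varepsilon-C/K$ for $j\ne0$. Moreover, there are $\theta,\theta'\in[-1,1]$ such that, for all $v$ and all $y\ne0$,
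$$\big|\varepsilon\langle\nabla L_0(u^*),v\rangle+\theta v_0\big|\le C\varepsilon K^{-1/2}\|v_{-0}\|,$$
$$\big|(1-\varepsilon)\langle\nabla L_y(u^*),v\rangle-\theta v_0+\theta'v_y\big|\le CK^{-1/2}\|v_{-y}\|.$$

## 3 Width Lower Bound for Order-Preserving Losses

In this section, we show that risk minimizers over shallow networks can be wrong almost everywhere on a linearly separable problem.

### 3.1 Main Result

**Theorem 3.1.** Let $2^{-\sqrt K}\le\gamma\le K^{-2}$ and $0<\varepsilon\le1/4$, and let
$$1\le m\le\gamma\,(\log 1/\gamma)^{c\varepsilon^6\sqrt K}.$$
There is a $\gamma$-separable problem on $[-1,1]^K$, with $y=\operatorname{argmax}_jx_j$, on which the following holds for each loss in Table 1. Every $g\in\mathcal N_m$ with $\mathcal L(g)\le\mathcal L(u^*)+c\varepsilon^3$ satisfies
$$\mathrm{err}(g)\ge1-3\varepsilon .$$

The theorem covers all minimizers and near-minimizers in every subclass of $\mathcal N_m$ that contains the constant $u^*$. If the subclass is bounded and has vanishing Rademacher complexity, Theorem 5.1 of Liu et al. (2023) shows that its empirical risk minimizer meets the hypothesis with probability tending to one. The identity map lies in $\mathcal N_K$ and has zero error. Hence the identifiable condition in their Corollary 5.1 cannot be replaced by the presence of a perfect classifier in the model class.

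### 3.2 Reduction to Class Indicators

By Lemma 2.1(2), a small loss requires all wrong classes to receive nearly equal scores. Each output must then behave like the indicator of its class, which is a conjunction of $K-1$ comparisons. The next proposition says that shallow networks cannot do this even weakly. It does not involve a loss function, and is proved in Appendix B.

**Proposition 3.1.** Let $2^{-\sqrt K}\le\gamma\le K^{-2}$, $0<\delta\le1/4$ and $1\le m\le\gamma(\log1/\gamma)^{c\delta^2\sqrt K}$. There are distributions $\mathcal D_0,\mathcal D_1,\mathcal D_2$ on $[-1,1]^K$, with expectations $\mathbb E_0,\mathbb E_1,\mathbb E_2$, and a set $\mathcal U$ of at least $K/2$ classes with the following properties.

1. Under each $\mathcal D_i$, the label $y=\operatorname{argmax}_jx_j$ has margin at least $\gamma$ and lies outside $\mathcal U$. It is always $0$ under $\mathcal D_0$ and never $0$ under $\mathcal D_1$.
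2. If $v\in\mathcal N_m$ and $\mathbb E_2\|v_{-y}\|\le1$, then there are measurable $\chi_0,\chi_1:\mathbb R^K\to[0,1]$ with $\mathbb E_i\chi_i\ge1-\delta$ such that
$$\big|\mathbb E_0[\chi_0v_0]-\mathbb E_1[\chi_1v_0]\big|\le C\delta^2,\qquad\big|\mathbb E_1[\chi_1v_y]\big|\le C\delta^2 .$$

No bound is assumed on the score $v_y$ of the correct class. This matters because the losses never penalize increasing that score.

*Proof of Theorem 3.1.* Put $\delta=c_1\varepsilon^3$, where $c_1\le1$ is a small constant fixed below. The constants $C$ in this proof do not depend on $c_1$. Take the constant $c$ of the theorem so small that $c\le c_1$ and Proposition 3.1 applies. Since $m\ge1$, we then have $\delta^2\sqrt K\ge1$. The problem is
$$\mathcal D=(1-\delta)\big(\varepsilon\mathcal D_0+(1-\varepsilon)\mathcal D_1\big)+\delta\mathcal D_2 .$$

We first treat the CE, OvA and pairwise losses. Write $g=u^*+v$. For the two shift-invariant losses, subtract from all coordinates of $v$ the mean of its coordinates in $\mathcal U$. This preserves the loss, the predictions and membership in $\mathcal N_m$. We call the resulting $v$ normalized. For OvA, every $v$ counts as normalized.

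If $v$ has mean zero on $\mathcal U$, then $|t|\sqrt{|\mathcal U|}\le\|v-t\mathbf 1\|$ for every $t$. Hence a normalized $v$ satisfies $\|v\|\le3\|v\|_*$, and likewise $\|v_{-y}\|\le3\|v_{-y}\|_*$ for $y\notin\mathcal U$. Lemmas 2.1(2) and 2.2 now give
$$\|v_{-y}\|\le C\big(1+L_y(u^*+v)\big).\tag{3.1}$$

*Step 1: no network is much better than the constant.* We claim that every normalized $v\in\mathcal N_m$ satisfies
$$\mathcal L(u^*+v)\ge\mathcal L(u^*)-C\delta.\tag{3.2}$$
We may assume that $\mathcal L(u^*+v)\le\mathcal L(u^*)\le C$. By (3.1), each of $\varepsilon\mathbb E_0\|v_{-y}\|$, $\mathbb E_1\|v_{-y}\|$ and $\delta\mathbb E_2\|v_{-y}\|$ is then at most $C$. Apply Proposition 3.1 to $\delta v/C$. For $v$ itself, both quantities in its conclusion are at most $C\delta$.

Non-negativity and convexity give
$$L_y(u^*+v)\ge\chi_i\big(L_y(u^*)+\langle\nabla L_y(u^*),v\rangle\big).$$
By symmetry, $L_y(u^*)=L_1(u^*)$ for $y\ne0$. Integrating and using Lemma 2.2, we obtain
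$$\begin{aligned}\frac{\mathcal L(u^*+v)}{1-\delta}\ge{}&(1-\delta)\big(\varepsilon L_0(u^*)+(1-\varepsilon)L_1(u^*)\big)\\&+\theta\big(\mathbb E_1[\chi_1v_0]-\mathbb E_0[\chi_0v_0]\big)-\theta'\,\mathbb E_1[\chi_1v_y]-CK^{-1/2}.\end{aligned}$$
The first term is at least $\mathcal L(u^*)-C\delta$, and the others are at least $-C\delta$. This proves (3.2).

*Step 2: near-minimizers are nearly constant.* Suppose that $\mathcal L(g)\le\mathcal L(u^*)+2\delta$. Fix $x$ and put $\varphi(t)=L_y(u^*+tv)$. Lemma 2.1(1) gives $\varphi''(t)\ge c\|v\|^2$ when $0\le t\|v\|\le1$. Therefore
$$\frac{\varphi(0)+\varphi(1)}2-\varphi(\tfrac12)=\frac12\int_0^1\min\{t,1-t\}\,\varphi''(t)\,dt\ge c\min\{1,\|v\|^2\}.$$
Take expectations and apply (3.2) to $v/2\in\mathcal N_m$. This gives $\mathbb E\min\{1,\|v\|^2\}\le C\delta$. For $c_1$ small enough, Markov's inequality yields
$$\Pr[\|v\|\ge\varepsilon/4]\le C\delta/\varepsilon^2\le\varepsilon.$$

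Since $\varepsilon\ge\delta\ge K^{-1/4}$, Lemma 2.2 gives $u_0^*-u_j^*\ge\varepsilon/2$ for $j\neq0$. Thus class $0$ has the unique largest score whenever $\|v\|<\varepsilon/4$. But $\Pr[y=0]\le\varepsilon+\delta\le2\varepsilon$, so $\mathrm{err}(g)\ge1-3\varepsilon$.

For the focal loss, the hypothesis and (2.1) give
$$\mathcal L^{\rm CE}(g)\le\mathcal L^{\rm CE}(u^*)+\delta+C(\log K)/K\le\mathcal L^{\rm CE}(u^*)+2\delta,$$
so Step 2 for CE applies. □

## 4 Matching Upper Bound

We now show that both the base $\log(1/\gamma)$ and the exponent $\sqrt K$ are correct. The proof combines the Chebyshev approximation of a conjunction (Nisan and Szegedy, 1994) with the following case of Theorem 1 of Barron (1993).

> Let $f(z)=\sum_\omega c_\omega e^{\mathrm i\langle\omega,z\rangle}$ be real-valued on $[-1,1]^K$, with $\sum_\omega|c_\omega|\,\|\omega\|_1\le V$. For every probability measure on this cube, every bounded sigmoidal activation and every $n\geq1$, some one-hidden-layer network with $n$ units has mean squared distance at most $4V^2/n$ from $f$.

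We use the ramp activation, which is a difference of two ReLUs.

**Theorem 4.1.** Let $0<\gamma\le1/10$ and $0<\varepsilon\le1/4$. For each loss in Table 1 and each $\gamma$-separable problem, some one-hidden-layer ReLU network $g$ of width at most
$$\gamma^{-2}(\log1/\gamma)^{C\sqrt{K/\varepsilon}}$$
has $\mathcal L(g)\le\varepsilon$.

*Proof.* The affine map $z$ can be absorbed into the first layer, so we regard $z\in[-1,1]^K$ as the input. By (2.1), it suffices to reach $\mathcal L(g)\le\varepsilon/2$ for the CE, OvA and pairwise losses.

Convolve the indicator of $[-\gamma/2,3]$ with the triangular density on $[-\gamma/2,\gamma/2]$, and extend the result with period $8$. This function $\vartheta$ takes values in $[0,1]$, equals $1$ on $[0,2]$ and vanishes on $[-2,-\gamma]$. For $l\ne0$, its $l$-th Fourier coefficient has modulus at most $C\min\{|l|^{-1},\gamma^{-2}|l|^{-3}\}$.

For Fourier series in $z$, the norm $\|f\|_F=\sum_\omega|c_\omega|(1+\gamma\|\omega\|_1)$ is submultiplicative. By the coefficient bound, the functions
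$$\varrho_j(z)=\frac1K\sum_{i\ne j}\vartheta(z_i-z_j)$$
satisfy $\|\varrho_j\|_F\le C\log(1/\gamma)$. Almost surely $\varrho_y=0$, and the class in position $l+1$ of the decreasing order of $z$ has $l/K\le\varrho_j\le1$.

Let $T_r$ be the Chebyshev polynomial of degree $r$, and put
$$p(t)=\frac{1-T_r(1-2t)}{2r^2t},\qquad f_j=p(\varrho_j).$$
Then $p(0)=1$ and $0\le p(t)\le1/(r^2t)$ on $(0,1]$. The absolute coefficients of $p$ sum to at most $T_r(3)\le6^r$. Consequently,
$$f_y=1,\qquad\|f_{-y}\|\le2K/r^2,\qquad\|f_j\|_F\le B:=(C\log1/\gamma)^r .$$
Take $\tau=\log(C_1/\varepsilon)$ and then $r=\lceil C_2\sqrt{K/\varepsilon}\,\rceil$, with large constants $C_1,C_2$. Lemma 2.1(3) gives $L_y(u^\circ+\tau f)\le\varepsilon/8$.

Apply Barron's theorem to each coordinate with $V=B/\gamma$. This gives a ReLU network $\hat f$ of width $2Kn$ with $\mathbb E\|\hat f-f\|^2\le4KB^2/(\gamma^2n)$. A non-negative function with Hessian at most $KI$ satisfies $\|\nabla L_y\|^2\le2KL_y$, and hence $L_y(u+v)\le2L_y(u)+K\|v\|^2$. Therefore
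$$\mathcal L(u^\circ+\tau\hat f)\le\frac\varepsilon4+\frac{4K^2\tau^2B^2}{\gamma^2n}.$$
Choose $n=\lceil16K^2\tau^2B^2/(\gamma^2\varepsilon)\rceil$. Since $\log(1/\gamma)\ge2$, the factor $C^r$ and all polynomial factors in $K/\varepsilon$ are absorbed into the exponent. □

Say that width $m$ *suffices for error $\alpha$* if every $\gamma$-separable problem with $K$ classes admits an $\eta>0$ with the following property. Among one-hidden-layer ReLU networks of width $m$, each network whose risk is within $\eta$ of the infimum has error at most $\alpha$.

**Corollary 4.1.** Fix $\alpha\in(0,1)$ and a loss in Table 1. For all sufficiently large $K$ and all $2^{-\sqrt K}\le\gamma\le K^{-2}$, the least width that suffices for error $\alpha$ is
$$(\log1/\gamma)^{\Theta(\sqrt K)},$$
with constants depending only on $\alpha$ and $\kappa$.

*Proof.* In this range, $1/\gamma\le2^{\sqrt K}=(\log1/\gamma)^{o(\sqrt K)}$. The lower bound is Theorem 3.1 with $\varepsilon=(1-\alpha)/4$. The upper bound follows from Theorem 4.1 and (2.2), with $\varepsilon$ a small multiple of $\alpha$. □

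## 5 Width Reduction via Depth or Weighting

The lower bound depends on both the architecture and the loss. Here we show that changing either one removes it. The first construction is close to those of Zhang and Agarwal (2020) and Safran et al. (2024).

**Proposition 5.1.** For each loss in Table 1 and each $\gamma$-separable problem, the infimum of $\mathcal L$ over ReLU networks with two hidden layers of widths $K^2$ and $K$ is zero. The error tends to zero along every minimizing sequence.

*Proof.* The function
$$f_j=\Big[1-\gamma^{-1}\sum_i[z_i-z_j]_+\Big]_+$$
equals $1$ for $j=y$ and $0$ otherwise. Lemma 2.1(3) and (2.1) give $\mathcal L(u^\circ+\tau f)\le Ce^{-\tau}$. Now use (2.2). □

The weighted risk of Liu et al. (2023) is $\bar R^w(g)=\mathbb E[w(g(x),\bar y)\,\ell(-g(x),\bar y)]$. We take the CE loss and $w(u,j)=s_j(u)+\beta$. This is a softmax weight from their experiments, together with the positive floor required by their consistency theorem.

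**Proposition 5.2.** Let $\gamma\le1$ and $0<\beta\le1/K$. On a $\gamma$-separable problem, every affine $g$ whose weighted risk is within $\eta$ of the infimum over affine maps satisfies
$$\mathrm{err}(g)\le6K^2\gamma^{-1}\beta\log(1/\beta)+K^2\eta .$$

*Proof.* Put $L_y^w(u)=\sum_{j\ne y}w(u,j)\ell(-u,j)$, so that $\mathbb EL_y^w(g)=(K-1)\bar R^w(g)$. If some $j\ne y$ has a largest score, then $s_j(u)\ge1/K$ and $\ell(-u,j)\ge\log K\ge1$. Hence $\mathrm{err}(g)\le K\,\mathbb EL_y^w(g)$.

For $\tau=\gamma^{-1}\log(1/\beta)$, the affine map $\tau z$ has $s_j(\tau z)\le\beta$ for all $j\ne y$. Thus
$$L_y^w(\tau z)\le2K\beta(2\tau+\log K)\le6K\beta\tau.$$
Comparing $g$ with $\tau z$ finishes the proof. □

## 6 Conclusion

We studied the four standard order-preserving losses on linearly separable CLL problems. For large $K$ and $2^{-\sqrt K}\le\gamma\le K^{-2}$, one-hidden-layer risk minimizers need worst-case width $(\log1/\gamma)^{\Theta(\sqrt K)}$ to reach any fixed error level. The cost arises because these losses require the wrong classes to be tied, which classification itself does not require. A second hidden layer removes the cost, as does softmax weighting of cross-entropy with a small floor.

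## A Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Write $L_y(u)=\Phi(u_{-y})-\Phi(u^\circ_{-y})+E(u)$ as in the table below, where all indices $i,j$ differ from $y$.

| Loss | $\Phi$ | $E$ |
|---|---|---|
| CE | $\sum_ju_j+(K-1)\log\sum_je^{-u_j}$ | $(K-1)\log\big(1+e^{-u_y}/\sum_je^{-u_j}\big)$ |
| OvA | $\sum_j\big(u_j+(K-1)\,\mathrm{sp}(-u_j)\big)$ | $(K-1)\,\mathrm{sp}(-u_y)$ |
| Pairwise | $K^{-1}\sum_{i\ne j}\mathrm{sp}(u_j-u_i)$ | $K^{-1}\sum_j\mathrm{sp}(u_j-u_y)$ |

The additive constant is correct because $\Phi$ is convex with zero gradient at $u^\circ_{-y}$, while $E\ge0$ tends to zero as $u_y\to\infty$.

In the three cases, $v^\top\nabla^2L_y(u)v$ equals
$$(K-1)\operatorname{Var}_{j\sim s(-u)}(v_j),\qquad(K-1)\sum_j\mathrm{sp}''(u_j)v_j^2,\qquad\frac1K\sum_{j\ne y}\sum_{i\ne j}\mathrm{sp}''(u_j-u_i)(v_j-v_i)^2 .$$
Each lies between $0$ and $K\|v\|^2$. If $\|h\|_\infty\le2$, then $s_j(-u)$ and $\mathrm{sp}''(u_j)$ lie in $[c/K,C/K]$, and $\mathrm{sp}''(u_j-u_i)$ lies in $[c,C]$. Each form then lies between $c\|v\|_*^2$ and $C\|v\|_*^2$. This proves part 1. The Hessian of $\Phi$ has the same form with index $y$ deleted, and obeys the same bounds.

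For part 2, shift $u$ when the loss allows it so that $\|h_{-y}\|=\|h_{-y}\|_*$. The lower Hessian bound for $\Phi$ gives quadratic growth up to distance $1$, and convexity gives linear growth beyond it.

Part 3 follows from the upper Hessian bound for $\Phi$ and from $\log(1+t)\le t$ applied to $E$.

For part 4, part 2 lets us assume $\|h_{-y}\|\le1$, after a shift if the loss allows it. Then $h_y\le1$, and the table gives $E\ge c$.

To prove (2.1), put $q=s(-u)$, $\bar q=1/(K-1)$ and $t_j=q_j/\bar q$. Since $\sum_jt_j=K-1$,
$$L_y^{\rm CE}=-\sum_{j\ne y}\log t_j=t_y+\sum_{j\ne y}(t_j-1-\log t_j).$$
The focal loss at label $j$ equals $-\log q_j+\psi(q_j)$, where $\psi(q)=(1-(1-q)^\kappa)\log q$. For $\kappa\ge1$, we have $|\psi''(q)|\le C/q$ on $(0,1)$ and $|\psi'(\bar q)|\le C\log K$. Also $\sum_{j\ne y}(q_j-\bar q)=-q_y$. Taylor's formula with integral remainder therefore gives
$$\Big|\sum_{j\ne y}\big(\psi(q_j)-\psi(\bar q)\big)\Big|\le\frac{C\log K}Kt_y+\frac CK\sum_{j\ne y}(t_j\log t_j-t_j+1).$$

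For $0<t\le K$, we have $t\log t-t+1\le C(\log K)(t-1-\log t)$. For $t\le2$ this follows by comparing second derivatives, and for $t\ge2$ it follows from $t-1-\log t\ge ct$. So the displayed sum is at most $C(\log K)L_y^{\rm CE}/K$. In particular, $L_y^{\rm CE}+\sum_{j\ne y}(\psi(q_j)-\psi(\bar q))$ has infimum zero. It therefore equals $L_y^{\rm foc}$, and (2.1) follows. □

*Proof of Lemma 2.2.* The vector $h=u^*-u^\circ$ has $\varepsilon\le h_0\le1/2$ and $0\le h_j\le C/K$ for $j\ne0$. Together with Lemma 2.1(3), this proves the first three claims.

For CE and OvA, differentiation gives $\nabla L_y(u^*)=\pi-e_y$, where $e_y$ is the standard basis vector.

For the pairwise loss, put $p=\mathrm{sp}'(u_0^*-u_1^*)$. For distinct nonzero $j,y$,
$$K\partial_0L_0=-(K-1)(1-p),\qquad K\partial_jL_0=1-p,$$
$$K\partial_0L_y=(K-1)p-(K-2)(1-p),\qquad K\partial_yL_y=-\tfrac{K-2}2-p,\qquad K\partial_jL_y=\tfrac32-2p,$$
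all evaluated at $u^*$. Here $p/(1-p)=(K-2+\varepsilon)/((K-1)(1-\varepsilon))$.

In all three cases, $\varepsilon\partial_0L_0+(1-\varepsilon)\partial_0L_y=0$ for $y\ne0$. Also $|\partial_jL_y|\le C/K$ for every $y$ and every $j\notin\{0,y\}$. Take $\theta=(1-\varepsilon)\partial_0L_1$ and $\theta'=-(1-\varepsilon)\partial_1L_1$, and apply Cauchy–Schwarz to the remaining coordinates. □

## B Proof of Proposition 3.1

We index the inputs by pairs $(a,b)$ so that local averages of a shallow network form a matrix of nearly low rank. We then use Razborov's (2003) method, which turns averages of a matrix into low-degree polynomials; see also Sherstov (2011). Lemmas B.1 and B.2 supply the bounds needed for this when neither the weights nor the correct-class scores are bounded.

### B.1 Construction

**Parameters.** Put
$$n=2\lfloor K/40\rfloor,\qquad N=\lfloor\gamma^{-1/9}\rfloor,\qquad\Lambda=\frac{\log N}{36},\qquad k=\lceil\delta^{-4}\rceil,$$
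$$r=\big\lfloor\sqrt{n/(16k)}\big\rfloor,\qquad t_j=4kj^2,\qquad M=\lfloor\Lambda^{r/42}\rfloor.$$
We take $c=10^{-5}$ in the proposition. Its hypothesis says that $Y=(\log1/\gamma)^{c\delta^2\sqrt K}$ is at least $m/\gamma$, which forces $c\delta^2\sqrt K\ge1$. Hence $r\ge\delta^2\sqrt K/60\ge1$. For large $K$ we have $\sqrt{\log1/\gamma}\le\Lambda\le\sqrt K$, so $\Lambda^{r/42}\ge Y^2$ and $M\ge Y$. It follows that
$$M\ge\max\{m,1/\gamma,K^2\},\qquad\delta^{-4}\le k\le K,\qquad t_r\le n/4,\qquad M^{21}\le K^{\sqrt K}\le2^n.\tag{B.1}$$

**Classes and integer scores.** Let $a,b\in\mathbb Z_{2N}^{2n}$. We call the coordinates *blocks*. The first $n$ blocks are *low* and the others are *high*. Block $i$ is *active* if $a_i-b_i\in\{0,\dots,N-1\}$ modulo $2N$.

Write $a_i=Na_i'+a_i''$ with $a_i'\in\{0,1\}$ and $0\le a_i''<N$, and similarly for $b_i$. If $a_i'=b_i'$, the block is active exactly when $a_i''\ge b_i''$. Otherwise it is active exactly when $a_i''<b_i''$.

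Besides class $0$, we use four classes $(i,\alpha,\beta)$ for each block, with $\alpha,\beta\in\{0,1\}$, and two *outer* classes. The remaining $K-8n-3\ge K/2$ classes form $\mathcal U$. Define $S_0=0$, $S_j=-1$ for $j\in\mathcal U$, and
$$S_{(i,\alpha,\beta)}=\lambda_i\Big((-1)^{\alpha+\beta}(2a_i''-2b_i''+1)-2N\,\mathbf 1[a_i'\ne\alpha]-2N\,\mathbf 1[b_i'\ne\beta]\Big),$$
where $\lambda_i=1$ for low blocks and $\lambda_i=2N$ for high blocks.

Each $S_j$ is a function of $a$ plus a function of $b$, and $|S_j|<12N^2$. An active block has one positive score and three negative ones. An inactive block has four negative scores. A positive high score exceeds every low score.

**Inputs.** Let $\mathbb S$ be the unit sphere in $\mathbb R^{K-1}$, with its uniform probability measure. Put $Z=12K^{3/2}N^2$ and $\rho=1/(4Z)$. Let $o(a,b)\in\mathbb S$ have positive last coordinate, and let its first $K-2$ coordinates be $(KS_j+j)/Z$, indexed by the non-outer classes $j$. These coordinates differ pairwise by at least $1/Z$ and respect the strict order of the $S_j$.

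For $\omega\in\mathbb S$ and $\xi\in\mathbb R^2$, define
$$X(\omega,\xi)=\tfrac1{760}\big(\omega_1,\dots,\omega_{K-2},\;2\xi_1-4,\;80\xi_2-440\big),$$
where the last two entries belong to the outer classes. Let
$$Q_0=[0,1]^2,\qquad Q_1=[3,4]\times[-4,5],\qquad Q_2=[-12,17]\times[6,9].$$
Let $\Gamma(o,\cdot)$ be the probability density on $\mathbb S$ proportional to $(1+\langle o,\omega\rangle)^{M^6}$.

A pair $(a,b)$ generates an input as follows. Draw $\omega$ from $\Gamma(o(a,b),\cdot)$ conditioned on the cap $\|\omega-o(a,b)\|\le\rho$. Independently draw $\xi$ uniformly from $Q_0$, and set $x=X(\omega,\xi)$. The label is determined by $(a,b)$, and the margin is at least
$$\frac1{1520Z}\ge\frac{\gamma^{35/36}}{18240}\ge\gamma.$$
In particular, $\rho\ge\gamma\ge1/M$. The label is $0$ if no block is active. Otherwise it is the positive class of an active block, and that block is high whenever some high block is active.

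**Distributions.** On $\mathbb Z_{2N}$, let $p_+$ give mass proportional to $1/l$ to $l=1,\dots,N-1$. Let $p_-$ be its reflection, and let $p_0$ be uniform on $\{-N,\dots,-1\}$. The harmonic weights come from the Hilbert-matrix lower bound for triangular truncation (Kwapień and Pełczyński, 1970). They produce the base $\log(1/\gamma)$.

For $s\le l\le n'$, define $\nu_{n',l,s}$ on $\mathbb Z_{2N}^{n'}$ as follows. Choose a uniform set $I$ of $l$ coordinates and a uniform subset $T\subset I$ of size $s$. Then draw the coordinates independently, from $p_+$ on $T$, from $p_-$ on $I\setminus T$, and from $p_0$ elsewhere.

We use three kinds of input distribution.

- Under $\mu_{s,t}$, the vector $b$ is uniform, and independently $a-b\sim\nu_{n,n/2,s}\otimes\nu_{n,n/2,t}$. Exactly $s$ low blocks and $t$ high blocks are active. Both $a$ and $b$ have uniform marginals.
- Under $\mu_{\rm ind}$, the vectors $a,b$ are independent and uniform.
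- Under $\mu_{\rm out}$, we set $x=X(\omega,\xi)$ with $(\omega,\xi)$ uniform on $\mathbb S\times(Q_1\cup Q_2)$. The label is an outer class, with margin at least $1/760$.

Set $\mathcal D_0=\mu_{0,0}$ and $\mathcal D_1=\mu_{1,0}$. Let $\mathcal D_2$ be the equal mixture of $\mu_{1,0}$, $\mu_{k+1,k}$, $\mu_{\rm ind}$, $\mu_{\rm out}$ and the probability measure proportional to
$$\sum_{j=1}^rj^{-2}\big(\mu_{t_j,0}+\mu_{t_j+1,t_j}\big).$$
All inputs lie in $[-1,1]^K$, so part 1 of the proposition holds.

### B.2 Four Lemmas

The first lemma transfers a bound from the outer classes to the remaining inputs. It uses the classical fact that a product of directional differences or derivatives annihilates a sum of ridge functions (see Diaconis and Shahshahani, 1984). Write $\|f\|_W=\int_W|f|$.

**Lemma B.1.** If $f:\mathbb R^2\to\mathbb R$ is a sum of $m$ continuous ridge functions, then $\|f\|_{Q_0}\le2^{15m^2}\|f\|_{Q_1\cup Q_2}$.

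*Proof.* Each summand is invariant under a translation $h$ with $\|h\|_\infty=1/m$ and either $h_1=1/m$ or $h_2=1/m$. Assign it type 1 or type 2 accordingly. Let $\Delta_i$ be the product of the operators $f\mapsto f(\cdot+h)-f$ over the summands of type $i$. Then $\Delta_2\Delta_1f=0$.

Expanding $\Delta_1$ gives
$$|f(\xi)|\le|\Delta_1f(\xi)|+\sum_{J\ne\emptyset}|f(\xi+h_J)|,$$
where $h_J$ is the sum of the type 1 translations indexed by $J$.

Let $W=\{0\le\xi_1\le4,\ -\xi_1\le\xi_2\le1+\xi_1\}$, which contains $Q_0$, and let $W_s=W\cap\{\xi_1\ge s\}$. For $0\le s\le3-1/m$, each $h_J$ moves $W_s\setminus W_{s+1/m}$ into $W_{s+1/m}$. Hence
$$\|f\|_{W_s}\le2^m\|f\|_{W_{s+1/m}}+\|\Delta_1f\|_{W_s\setminus W_{s+1/m}}.$$
Iterating $3m$ times and using $W_3\subset Q_1$, we get
$$\|f\|_W\le2^{3m^2}\big(\|f\|_{Q_1}+\|\Delta_1f\|_W\big).$$

Now apply the same argument to $\Delta_1f$ with the type 2 translations, on
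$$W'=\{-4\le\xi_2\le8,\ -4-\xi_2\le\xi_1\le8+\xi_2\}\supset W.$$
Since $\Delta_2\Delta_1f=0$, after $11m$ steps we obtain
$$\|\Delta_1f\|_{W'}\le2^{11m^2}\|\Delta_1f\|_{[-12,16]\times[7,8]}\le2^{11m^2+m}\|f\|_{Q_2}.$$
Combining the two bounds proves the lemma. □

For a real matrix $G(a,b)$, let $\|G\|_\otimes$ be the infimum of $\sum_i\|\alpha_i\|_\infty\|\beta_i\|_\infty$ over all decompositions $G(a,b)=\sum_i\alpha_i(a)\beta_i(b)$. This norm does not increase when rows or columns are deleted or set to zero.

**Lemma B.2.** Let $G$ have rank at most $R\geq1$, and let $D$ be a positive integer. Suppose that at most a $1/(2D^2)$ fraction of its entries exceed $H$ in absolute value. Then there are sets $A$ of rows and $B$ of columns such that $\|\mathbf 1_{A\times B}G\|_\otimes\le D^2H$, and the fractions of omitted rows and omitted columns sum to at most $4R/D$.

*Proof.* Sample rows $a^1,\dots,a^D$ and columns $b^1,\dots,b^D$ uniformly and independently. Let $A$ consist of the rows that are combinations of the sampled rows with coefficients in $[-1,1]$. Define $B$ in the same way.

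Among any $D+1$ rows, choose a basis of their span with maximum volume. By Cramer's rule, each remaining row is a combination of this basis with coefficients in $[-1,1]$. By exchangeability, a fresh row therefore lies outside $A$ with probability at most $R/(D+1)$. The same holds for columns.

By Markov's inequality, the omitted fractions sum to more than $4R/D$ with probability less than $1/2$. Some sampled entry exceeds $H$ in absolute value with probability at most $1/2$. Fix a sample for which neither event occurs. On $A\times B$,
$$G(a,b)=\sum_{i,j\le D}\alpha_i(a)\beta_j(b)\,G(a^i,b^j)\qquad\text{with }|\alpha_i|,|\beta_j|\le1 .$$
Extend $\alpha_i$ and $\beta_j$ by zero. □

**Lemma B.3.** Let $l_1\le n_1/2$ and $l_2\le n_2/2$. Let $b$ be uniform, and independently let $a-b\sim\nu_{n_1,l_1,s}\otimes\nu_{n_2,l_2,t}$. For every real matrix $G$, there is a polynomial $P$ of total degree at most $r$ such that
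$$|\mathbb E\,G(a,b)-P(s,t)|\le\Lambda^{-r}\|G\|_\otimes$$
for all integers $0\le s\le l_1$ and $0\le t\le l_2$.

*Proof.* For a distribution, let a hat denote its characteristic function. The classical bound $|\sum_{l\le L}\sin(l\phi)/l|\le1+\pi$ gives
$$|\hat p_+-\hat p_-|\le\frac9{\log N}=\frac1{4\Lambda}.$$
At every nonzero frequency, $|\hat p_0|\le1/(N\sin(\pi/2N))\le3/4$.

Consider one factor $\nu_{n',l,s}$ and a frequency $\zeta$ with support $E$. Given $I$ and $T$, the characteristic function is
$$\prod_{i\in I}\big(\hat p_-+\mathbf 1[i\in T](\hat p_+-\hat p_-)\big)(\zeta_i)\;\prod_{i\notin I}\hat p_0(\zeta_i).$$
A fixed $d$-element subset of $I$ lies in $T$ with probability $\binom sd/\binom ld$. Expanding and averaging therefore gives
$$\hat\nu_{n',l,s}(\zeta)=\sum_{d=0}^lc_d(\zeta)\binom sd\Big/\binom ld ,$$
where $c_d(\zeta)$ does not depend on $s$. Moreover,
$$\sum_d\Lambda^d|c_d(\zeta)|\le\mathbb E_I\big[(\tfrac54)^{|E\cap I|}(\tfrac34)^{|E\setminus I|}\big]=(\tfrac34)^{|E|}\sum_{J\subset E}(\tfrac23)^{|J|}\Pr[J\subset I]\le1,$$
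because $\Pr[J\subset I]\le2^{-|J|}$.

Multiply the expansions of the two factors and discard the terms with $d_1+d_2>r$. The binomial ratios lie in $[0,1]$. So the characteristic function $\hat\nu(\zeta)$ of $a-b$ is within $\Lambda^{-r}$ of a polynomial in $(s,t)$ of total degree at most $r$.

Finally, Fourier expansion gives
$$\mathbb E[\alpha(a)\beta(b)]=\sum_\zeta\hat\alpha(\zeta)\hat\beta(-\zeta)\hat\nu(\zeta).$$
By Parseval's identity, $\sum_\zeta|\hat\alpha(\zeta)\hat\beta(-\zeta)|\le\|\alpha\|_\infty\|\beta\|_\infty$. Sum over an optimal decomposition of $G$ and take real parts. □

The last lemma is a form of the dual polynomial for OR (Špalek, 2008; Bun and Thaler, 2015).

**Lemma B.4.** Let $1\le h\le k$. Suppose that $f$ is within $\eta$ of a polynomial of degree at most $r$ at the points $0,h,t_1,\dots,t_r$. Then
$$|f(0)-f(h)|\le\frac hk\Big(|f(h)|+\sum_{j=1}^r\frac{|f(t_j)|}{j^2}\Big)+5\eta .$$

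*Proof.* Let $P$ be the polynomial, and put $\Pi(t)=\prod_{j\le r}(1-t/t_j)$. The residues of $hP(t)/(t(t-h)\Pi(t))$ sum to zero, so
$$P(0)=\frac{P(h)}{\Pi(h)}+\sum_{j=1}^r\frac{hP(t_j)}{(t_j-h)\,t_j\Pi'(t_j)} .$$
We have $1\ge\Pi(h)\ge1-h/(2k)$, and hence $|1/\Pi(h)-1|\le h/k$. Also $t_j-h\ge3kj^2$, and
$$|t_j\Pi'(t_j)|=\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(r-j)!\,(r+j)!}{2\,(r!)^2}\ge\frac12 .$$
This proves the inequality for $P$ with $\eta=0$. Replacing $P$ by $f$ costs at most $(3+\pi^2/6)\eta\le5\eta$. □

### B.3 Completing the Proof

Let $v\in\mathcal N_m$ satisfy $\mathbb E_2\|v_{-y}\|\le1$. Then $\|v_{-y}\|$ has mean at most $5$ under each of the five components of $\mathcal D_2$. Let $\mathcal J$ consist of class $0$ and the low classes. For $j\in\mathcal J$, put $\bar v_j(a,b)=\mathbb E[v_j(x)\mid a,b]$.

*Step 1: each $\bar v_j$ is close to a matrix of low rank.* As in Maiorov (1999), we pass from ridge functions to ridge polynomials. Define
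$$F_j(\omega)=\int_{Q_0}v_j(X(\omega,\xi))\,d\xi .$$
Class $j$ is never the label under $\mu_{\rm out}$. Applying Lemma B.1 for each fixed $\omega$ therefore gives $\int_{\mathbb S}|F_j|\le C2^{15M^2}$.

The density $\Gamma(o,\omega)$ is proportional to $(1-\|o-\omega\|^2/4)^{M^6}$. A cap of radius $\rho/2$ has measure at least $(\rho/5)^K$, by the standard covering bound. Outside the cap of radius $\rho$ around $o$, we thus have
$$\Gamma(o,\omega)\le\Big(\frac5\rho\Big)^K\Big(\frac{1-\rho^2/4}{1-\rho^2/16}\Big)^{M^6}\le(5M)^Me^{-3M^4/16}\le e^{-M^3}.$$
In particular, the $\Gamma$-mass $q$ of that cap is at least $1/2$. It does not depend on $o$. Put
$$G_j(a,b)=q^{-1}\int_{\mathbb S}F_j(\omega)\,\Gamma(o(a,b),\omega)\,d\omega .$$
The same expression with the integral restricted to the cap equals $\bar v_j(a,b)$. Hence
$$|G_j-\bar v_j|\le Ce^{-M^3}2^{15M^2}\le1/M.\tag{B.2}$$

The function $F_j$ is a sum of $m$ ridge functions whose directions $w$ have last coordinate zero. By the Funk–Hecke formula, integration against $\Gamma(o,\cdot)$ turns each of them into a polynomial of degree at most $M^6$ in $\langle w,o\rangle$. Moreover, $\langle w,o(a,b)\rangle$ is a function of $a$ plus a function of $b$. Therefore
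$$\operatorname{rank}G_j\le m(M^6+1)\le2M^7.$$

*Step 2: these matrices have small norm on a large rectangle.* Under $\mu_{\rm ind}$, some high block is active except with probability $2^{-n}$. When one is active, $|\bar v_j|\le\mathbb E[\|v_{-y}\|\mid a,b]$. Markov's inequality, (B.1) and (B.2) give
$$\Pr_{\mu_{\rm ind}}\big[|G_j|>M^{21}\big]\le2^{-n}+\frac5{M^{21}-1}\le\frac1{2M^{20}} .$$

Apply Lemma B.2 with $D=M^{10}$ and $H=M^{21}$ for each $j\in\mathcal J$, and intersect the resulting rectangles. Let $\chi(a,b)$ be the indicator of the intersection. Then $\|\chi G_j\|_\otimes\le M^{41}$ for all $j\in\mathcal J$. Because $a$ and $b$ have uniform marginals, under every $\mu_{s,t}$ we have
$$\mathbb E\chi\ge1-8K/M^3\ge1-\delta .$$
For $i=0,1$, define $\chi_i(x)=\mathbb E_i[\chi\mid x]$. Note also that $\Lambda^{-r}M^{41}\le1/M$.

*Step 3: class $0$.* Put $f(s)=\mathbb E_{\mu_{s,0}}[\chi v_0]$. By Lemma B.3 and (B.2), $f$ is within $2/M$ of a polynomial of degree at most $r$ at the integers $0\le s\le n/2$.

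For $s\ge1$ the label is not $0$, so $|f(s)|\le\mathbb E_{\mu_{s,0}}\|v_{-y}\|$. The definition of $\mathcal D_2$ then gives $|f(1)|+\sum_jj^{-2}|f(t_j)|\le C$. Lemma B.4 with $h=1$ yields
$$\big|\mathbb E_0[\chi_0v_0]-\mathbb E_1[\chi_1v_0]\big|=|f(0)-f(1)|\le\frac Ck+\frac{10}M\le C\delta^2 .$$

*Step 4: the low classes.* Under $\mu_{t+1,t}$, choose one of the $t+1$ active low blocks uniformly. Call it $i$, and let $J$ be its class with positive score. Now put
$$f(t)=\mathbb E_{\mu_{t+1,t}}[\chi v_J].$$

The law of $(i,a_i,b_i)$ does not depend on $t$, and this triple determines $J$. Given the triple, the remaining coordinates of $b$ are uniform. The remaining differences are independent of them, with law $\nu_{n-1,n/2-1,t}\otimes\nu_{n,n/2,t}$. Apply Lemma B.3 to the corresponding submatrix of $\chi G_J$, and average over the triple. Together with (B.2), this shows that $f$ is within $2/M$ of a polynomial of degree at most $r$ at the integers $0\le t\le n/4$.

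For $t\ge1$ the label is a high class, while $J$ is uniform on $t+1$ distinct low classes. By Cauchy–Schwarz,
$$|f(t)|\le(t+1)^{-1/2}\,\mathbb E_{\mu_{t+1,t}}\|v_{-y}\| .$$
The definition of $\mathcal D_2$ then gives $|f(k)|+\sum_jj^{-2}|f(t_j)|\le C/\sqrt k$. For $t=0$ we have $J=y$. Lemma B.4 with $h=k$ now yields
$$\big|\mathbb E_1[\chi_1v_y]\big|=|f(0)|\le\frac C{\sqrt k}+\frac{10}M\le C\delta^2 .$$
This proves part 2 of the proposition. □

## C Limitations

The lower bound is a worst-case statement for large $K$. The constant $K_0$ is very large, so the result makes no numerical prediction for ten-class benchmarks. The two bounds match up to a constant in the exponent for each fixed error level, but their dependence on $\varepsilon$ does not match. The lower bound is proved for the four losses in Table 1, rather than for all order-preserving losses. We also leave open how large the floor $\beta$ in Proposition 5.2 can be before a similar width requirement returns.
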